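\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ftail}{\overline F}
\newcommand{\Gtail}{\overline G}
\newcommand{\Htail}{\overline H}
\newcommand{\MDA}{\mathrm{MDA}}

\begin{document}

\title{A short proof of the Gumbel and subexponential criteria\\
for phase-type scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a phase-type random variable and $S$ an independent, strictly
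positive random variable. Rojas-Nandayapa and Xie showed that $SY$ is in the
Gumbel domain of attraction if a certain derivative of the Laplace transform of
$1/S$ is a von Mises function, and that $SY$ is subexponential if, in addition,
the auxiliary function of that derivative satisfies a growth condition. We give a
short, self-contained proof. A single pointwise inequality replaces the spectral
expansion of the mixture, and the mixture is never differentiated. Only the
leading term of the tail of $Y$ is used, so the original assumption that the
sub-intensity matrix has real eigenvalues is not needed.

\medskip\noindent\textit{Keywords:} phase-type; scale mixtures; von Mises
function; maximum domain of attraction; subexponential.
\end{abstract}

\section{Introduction}

Let $Y$ have a phase-type (PH) distribution $G$, and let $S$ be a strictly
positive random variable with distribution $H$, independent of $Y$. The product
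$X=SY$ has distribution
\begin{equation}\label{mixture}
 F(x)=\int_0^\infty G(x/s)\,\dd H(s),\qquad x\ge0,
\end{equation}
which is known as a \emph{phase-type scale mixture} with \emph{scaling
distribution} $H$. Such mixtures retain much of the tractability of the PH class
and can have heavy tails. For this reason \citet{BNS} used them, with discrete
scaling, to compute ruin probabilities.

The tails of \eqref{mixture} were studied by \citet{RX}. When $H$ is regularly
varying, the answer is given by the lemma of \citet{Breiman}. The main theorem of
\citet[Theorem 3.6]{RX} concerns the Gumbel case. It assumes that the
sub-intensity matrix of $G$ has real eigenvalues, and it involves a derivative $V$
of the Laplace transform of $1/S$, taken with the sign that makes it positive. If
$V$ is a von Mises function, then $F$ is in the Gumbel domain of attraction. If,
in addition, $a=-V/V'$ satisfies $\liminf_{x\to\infty}a(tx)/a(x)>1$ for all
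$t>1$, then $F$ is subexponential. Later, \citet{ABBY} gave conditions for
subexponentiality in terms of the tail of $S$ itself.

The original proof, which is the only one we know, expands $\Ftail=1-F$ as a
double sum over the Jordan blocks of the sub-intensity matrix. The terms are
derivatives of the Laplace transform, of different orders and at different
points, and one of them has to be shown to dominate the others. The same
comparison is then needed for $F'$ and $F''$, where it is left to the reader. The
conclusions are drawn from the von Mises criterion and from a theorem of
\citet{GR}. The purpose of this paper is to give a simpler proof, in two steps.

Firstly, we compare $\Gtail$ with its leading term by the inequality
\eqref{key}, which holds on the whole half-line and can therefore be averaged over
$S$. This gives the asymptotics of $\Ftail$ at once, with no expansion of the
mixture. Complex eigenvalues cause no extra work. This confirms, for this theorem
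and for PH distributions, the conjecture of \citet[Section 5]{RX} that the
restriction on the eigenvalues is unnecessary.

Secondly, we deduce both conclusions from the asymptotics of $\Ftail$ alone,
without using $F'$ or $F''$. Since $a$ is automatically nondecreasing,
subexponentiality follows from one application of dominated convergence, and the
theorem of Goldie and Resnick need not be quoted.

Several ingredients are due to others. The asymptotic formula \eqref{tail} below
is, for real eigenvalues, formula (3.5) of \citet{RX}. Passing tail equivalence
through a product by discarding a negligible region is a familiar device; see
\citet{CS} and, for a bounded factor, \citet[Lemma 4.1]{DFH}. The calculation for
the Gumbel limit is classical \citep{deHaan}. The growth condition on $a$ comes
from \citet{GR}, and dominating a convolution by means of a monotone hazard rate
is the method of \citet{Pitman}. Our contribution is the use of \eqref{key} and
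the resulting short argument.

Section \ref{sec:prelim} fixes notation and recalls the leading term of a PH
tail. Section \ref{sec:main} contains the proof, preceded for completeness by the
light/heavy classification of \citet{RX}, and Section \ref{sec:concl} concludes.
The Appendix is needed in the proof only for PH representations that contain
states which are never visited.

\section{Preliminaries}\label{sec:prelim}

We write $G\sim\mathrm{PH}(\bm\beta,\bm\Lambda)$ if
$\Gtail(y)=\bm\beta\e^{\bm\Lambda y}\bm e$ for $y\ge0$. Here $\bm\beta\neq\bm0$ is
the initial vector, $\bm\Lambda$ is the sub-intensity matrix on a finite set of
transient states, and $\bm e$ is a column of ones. The matrix
$\bm\Lambda+\kappa\bm I$ is nonnegative for large $\kappa$, so by the
Perron--Frobenius theorem its spectral radius is one of its eigenvalues. Hence
$\bm\Lambda$ has a real eigenvalue $-\lambda<0$ such that all other eigenvalues
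have strictly smaller real part. Let $\eta$ be the size of the largest Jordan
block belonging to $-\lambda$.

A state is \emph{accessible} if the underlying Markov jump process visits it with
positive probability. Deleting the inaccessible states does not change $G$. The
following fact is standard \citep[cf.][equation (2.2)]{ABBY}.

\begin{Proposition}\label{PHtail}
If all states are accessible, then there is $c>0$ such that
\begin{equation}\label{leading}
 \Gtail(y)\sim c\,y^{\eta-1}\e^{-\lambda y},\qquad y\to\infty.
\end{equation}
\end{Proposition}

\begin{proof}
By the Jordan form, $y^{1-\eta}\e^{\lambda y}\e^{\bm\Lambda y}$ converges to a
matrix $\bm B\ne\bm0$, which is nonnegative because $\e^{\bm\Lambda y}$ is.
Replacing $y$ by $y+1$ gives $\bm B=\e^\lambda\e^{\bm\Lambda}\bm B$. By
accessibility all entries of $\bm\beta\e^{\bm\Lambda}$ are positive, so
$c=\bm\beta\bm B\bm e=\e^\lambda(\bm\beta\e^{\bm\Lambda})\bm B\bm e>0$.
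\end{proof}

A distribution $F$ on $[0,\infty)$ is \emph{heavy-tailed} if
$\limsup_{x\to\infty}\e^{\theta x}\Ftail(x)=\infty$ for every $\theta>0$, and
\emph{light-tailed} otherwise. It is \emph{subexponential} if
$\overline{F*F}(x)\sim2\Ftail(x)$; this is equivalent to
$\overline{F^{*n}}(x)\sim n\Ftail(x)$ for all $n\ge2$ \citep{EKM}. It is in the
\emph{Gumbel domain of attraction} $\MDA(\Lambda)$ if there are $c_n>0$ and $d_n$
such that $F(d_n+c_nt)^n\to\exp(-\e^{-t})$ for all real $t$.

\subsection{The Laplace transform of the reciprocal scaling}

Put $T=1/S$ and $\mathcal L_{1/S}(x)=\Exp\,\e^{-xT}$. The mixture
\eqref{mixture} has tail $\Ftail(x)=\Exp\,\Gtail(xT)$, which is positive and
continuous. For $x>0$ define
\begin{equation}\label{Vdef}
 V(x)=(-1)^{\eta-1}\mathcal L_{1/S}^{(\eta-1)}(x)
     =\Exp\big[T^{\eta-1}\e^{-xT}\big],
 \qquad a(x)=-\frac{V(x)}{V'(x)}.
\end{equation}
Both functions are positive and smooth on $(0,\infty)$. By the Cauchy--Schwarz
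inequality,
\begin{equation}\label{monotone}
 a'=\frac{VV''}{(V')^2}-1\ge0,
\end{equation}
so the \emph{auxiliary function} $a$ is nondecreasing. We say that $V$ is a
\emph{von Mises function} if $a'(x)\to0$ as $x\to\infty$. Equivalently,
$VV''/(V')^2\to1$, which is the form of the condition used in the proof of
\citet{RX}.

\section{Tail behavior of the mixture}\label{sec:main}

Subsection \ref{sub:heavy} separates light tails from heavy tails. Subsection
\ref{sub:gumbel}, which does not depend on it, proves the main theorem.

\subsection{Light and heavy tails}\label{sub:heavy}

Parts 1 and 2 below are Theorem 3.1 of \citet{RX}, and the argument is theirs,
written with events instead of integrals. They also obtain part 3, and note that
it follows from \citet{SuChen}.

\begin{theorem}\label{products}
Let $S_1\sim H_1$ and $S_2\sim H_2$ be independent and nonnegative, and let $\xi$
be a nonnegative function, with the convention $x/0=\infty$.
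\begin{enumerate}
\item If $\e^{\theta x}\big(\Htail_1(x/\xi(x))+\Htail_2(\xi(x))\big)\to0$ for some
$\theta>0$, then $S_1S_2$ is light-tailed.
\item If $\limsup_{x\to\infty}\e^{\theta x}\,\Htail_1(x/\xi(x))\,\Htail_2(\xi(x))
=\infty$ for all $\theta>0$, then $S_1S_2$ is heavy-tailed.
\item The mixture \eqref{mixture} is heavy-tailed if and only if $H$ has
unbounded support.
\end{enumerate}
\end{theorem}

\begin{proof}
The event $\{S_1S_2>x\}$ contains the intersection of $\{S_1>x/\xi(x)\}$ and
$\{S_2>\xi(x)\}$, and is contained in their union. This proves parts 1 and 2. It
also gives
\[
 \Gtail(x/s)\,\Htail(s)\le\Ftail(x)\le\Gtail(x/s)+\Htail(s),\qquad s>0.
\]
Delete the inaccessible states, so that \eqref{leading} holds. If $\Htail(s)=0$
for some $s$, the upper bound decays exponentially. Otherwise, given $\theta>0$,
the lower bound with $s>\lambda/\theta$ shows that
$\e^{\theta x}\Ftail(x)\to\infty$.
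\end{proof}

\subsection{The Gumbel domain of attraction and subexponentiality}
\label{sub:gumbel}

The next result contains Theorem 3.6 of \citet{RX}. The eigenvalues of
$\bm\Lambda$ may be complex, and the growth condition is required only for $t=2$.

\begin{theorem}\label{main}
Let $F$ be the mixture \eqref{mixture}, where
$G\sim\mathrm{PH}(\bm\beta,\bm\Lambda)$ and $S>0$, and suppose that the function
$V$ in \eqref{Vdef} is a von Mises function. Then $F\in\MDA(\Lambda)$. If, in
addition,
\begin{equation}\label{growth}
 \liminf_{x\to\infty}\frac{a(2x)}{a(x)}
 =\liminf_{x\to\infty}\frac{V(2x)V'(x)}{V'(2x)V(x)}>1,
\end{equation}
then $F$ is subexponential.
\end{theorem}

\begin{proof}
We may assume that all states are accessible. Deleting the others can change
$\eta$, but neither hypothesis depends on $\eta$ (Proposition \ref{order}). We may
also assume $\lambda=1$, since replacing $Y$ by $\lambda Y$ only rescales $F$. Put
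$k=\eta-1$ and
\[
 w(y)=y^k\e^{-y},\qquad W(x)=\Exp\,w(xT)=x^kV(x),\qquad
 q(x)=-\frac{W'(x)}{W(x)}=\frac1{a(x)}-\frac kx.
\]
As $a'\to0$, we have $a(x)=o(x)$. Hence $q\sim1/a$ and $xq(x)\to\infty$.

\medskip\noindent\emph{The tail of $F$.}
For every $\varepsilon>0$ there is a constant $C$ such that
\begin{equation}\label{key}
 |\Gtail(y)-c\,w(y)|\le\varepsilon\,w(y)+C\int_y^\infty w(u)\,\frac{\dd u}{u}
 \qquad\text{for all }y>0.
\end{equation}
Indeed, by \eqref{leading} the first term on the right suffices for $y$ beyond
some $M$. On $(0,M]$ the left side is bounded and the integral is bounded away
from zero. Setting $y=xT$ and taking expectations, we get
\[
 |\Ftail(x)-c\,W(x)|\le\varepsilon\,W(x)+C\int_x^\infty W(u)\,\frac{\dd u}{u}.
\]
The last integrand is $-W'(u)/(uq(u))$, so for large $x$ the integral is at most
$W(x)/\inf_{u\ge x}uq(u)$, which is $o(W(x))$. Since $\varepsilon$ is arbitrary,
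\begin{equation}\label{tail}
 \Ftail(x)\sim c\,W(x)=c\,x^kV(x).
\end{equation}

\medskip\noindent\emph{The Gumbel limit.}
Since $a'\to0$ and $a(x)=o(x)$, the mean value theorem gives
$a(x+sa(x))/a(x)\to1$ uniformly for bounded $s$. Thus, for every real $t$,
\begin{equation}\label{gamma}
 \frac{V(x+ta(x))}{V(x)}
 =\exp\Big(-\int_0^t\frac{a(x)}{a(x+sa(x))}\,\dd s\Big)\longrightarrow\e^{-t}.
\end{equation}
By \eqref{tail} and $x+ta(x)\sim x$, the same limit holds with $\Ftail$ in place
of $V$. For large $n$ choose $d_n$ with $\Ftail(d_n)=1/n$. Then
$n\Ftail(d_n+ta(d_n))\to\e^{-t}$, that is,
$F(d_n+ta(d_n))^n\to\exp(-\e^{-t})$.

\medskip\noindent\emph{Subexponentiality.}
Let $X_1,X_2$ be independent with distribution $F$. By symmetry and the continuity
of $F$ on $(0,\infty)$, for $x>0$,
\begin{equation}\label{conv}
 \frac{\overline{F*F}(x)}{2\Ftail(x)}
 =\frac{\Prob(X_1+X_2>x,\ X_1>X_2)}{\Ftail(x)}
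 =\int_{[0,\infty)}\frac{\Ftail(\max\{x-y,y\})}{\Ftail(x)}\,\dd F(y).
\end{equation}
By \eqref{monotone} and \eqref{growth} we have $a\to\infty$, so $q\to0$. By
\eqref{tail}, the integrand in \eqref{conv} therefore tends to $1$ for each $y$.
It remains to dominate it.

By \eqref{growth} and $q\sim1/a$, there are $\theta\in(0,1)$ and $z>0$ such that
$1/a(2s)\le\theta q(s)$ for $s\ge z$. Let $u\ge v\ge z$. Since $q\le1/a$ and $a$
is nondecreasing,
\[
 \log\frac{W(u)}{W(u+v)}\le\int_0^v\frac{\dd s}{a(u+s)}
 \le\frac z{a(z)}+\int_z^v\frac{\dd s}{a(2s)}
 \le\frac z{a(z)}+\theta\log\frac{W(z)}{W(v)}.
\]
By \eqref{tail}, $\Ftail/W$ is bounded away from $0$ and $\infty$ on
$[z,\infty)$. Hence $\Ftail(u)/\Ftail(u+v)\le K\,\Ftail(v)^{-\theta}$ for a
constant $K$. For $x\ge2z$, the choice $u=\max\{x-y,y\}$, $v=\max\{y,z\}$
satisfies $u\ge v\ge z$ and $u+v\ge x$. So the integrand in \eqref{conv} is at
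most $K\,\Ftail(\max\{y,z\})^{-\theta}$. This bound is integrable, because
$\int_z^\infty\Ftail^{\,-\theta}\,\dd F=\Ftail(z)^{1-\theta}/(1-\theta)$. By
dominated convergence, \eqref{conv} tends to $1$.
\end{proof}

\begin{Remark}
The paragraph containing \eqref{key} replaces the spectral analysis of $\Ftail$,
$F'$ and $F''$ in the original proof. The two paragraphs after it replace the
theorems of von Mises and Goldie--Resnick that are quoted there.
\end{Remark}

\begin{Remark}
Apart from the initial reduction, we used only \eqref{leading} and the continuity
of $G$ on $(0,\infty)$. The theorem therefore holds for every distribution $G$ on
$[0,\infty)$ with these two properties, where $\eta\ge1$ is the integer in
\eqref{leading}. No regularity of $H$ was assumed, so discrete scaling
distributions are included.
\end{Remark}

\begin{Example}[Reciprocal stable scaling]
Let $\mathcal L_{1/S}(x)=\exp(-x^\alpha)$ with $0<\alpha<1$. By Proposition
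\ref{order} it suffices to check the hypotheses for $\eta=1$. In that case
$a(x)=x^{1-\alpha}/\alpha$, so $a'\to0$ and $a(2x)/a(x)=2^{1-\alpha}>1$. Thus $F$
is subexponential and belongs to $\MDA(\Lambda)$ for every PH distribution $G$.
This agrees with the Weibull-type tail found by \citet[Example 3.2]{ABBY}.
\end{Example}

\section{Conclusion}\label{sec:concl}

The Gumbel and subexponential criteria of \citet{RX} depend on the phase-type
factor only through the leading term of its tail. Under the von Mises condition,
inequality \eqref{key} carries that term over to the mixture, and both criteria
follow by elementary calculus, whether or not the eigenvalues are real.
Matrix-exponential distributions whose tails do not satisfy \eqref{leading}, which
are also part of the conjecture in that paper, are not treated here.

\section{Appendix}

If some states are inaccessible, the limit $c$ in Proposition \ref{PHtail} can
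vanish, as it does for $\bm\beta=(1,0)$ and $\bm\Lambda=\mathrm{diag}(-2,-1)$. The
original proof tacitly excludes this case, but the statement of the theorem does
not. To cover it, we show that the order of the derivative in \eqref{Vdef} is
immaterial. This is an instance of the classical stability of the relation
\eqref{gamma} under integration and monotone differentiation
\citep[cf.][]{deHaan}.

\begin{Proposition}\label{order}
For integers $j\ge0$ let $V_j(x)=\Exp[T^j\e^{-xT}]$ and
$a_j=-V_j/V_j'=V_j/V_{j+1}$. If $a_r'\to0$ for some $r$, then $a_j'\to0$ and
$a_j\sim a_r$ for every $j$. In particular, the hypotheses of Theorem \ref{main}
do not depend on $\eta$.
\end{Proposition}

\begin{proof}
As in \eqref{monotone}, $a_j'=a_j/a_{j+1}-1\ge0$. It is therefore enough to prove
that $a_j\sim a_r$ for all $j$.

If $r\ge1$, then $a_rV_r\le a_{r-1}V_r=V_{r-1}\to0$, and l'H\^opital's rule gives
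\[
 \lim_{x\to\infty}\frac{a_r}{a_{r-1}}
 =\lim_{x\to\infty}\frac{a_rV_r}{V_{r-1}}
 =\lim_{x\to\infty}\frac{(a_r'-1)V_r}{-V_r}=1.
\]
Hence $a_{r-1}'\to0$, and induction settles all $j<r$.

The derivation of \eqref{gamma} used only $a'\to0$, so it shows that
$\phi_x(t)=V_r(x+ta_r(x))/V_r(x)$ tends to $\e^{-t}$ on $(-1,1)$. For large $x$,
all the functions $(-1)^m\phi_x^{(m)}$ are convex on this interval. When
differentiable convex functions converge pointwise on an open interval to a
differentiable limit, their derivatives converge to its derivative. By induction,
$(-1)^m\phi_x^{(m)}(t)\to\e^{-t}$ for every $m$. At $t=0$ this reads
$a_r^mV_{r+m}/V_r\to1$, and the quotient of two consecutive such limits gives
$a_{r+m}\sim a_r$.
\end{proof}

\end{document}
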